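# Extreme Bandits without a Dominating Arm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an extreme bandit, the learner is paid the largest reward she observes. Baudry, Russac and Kaufmann (2022) obtained strongly vanishing regret when the tail of one arm dominates all the others. We remove this hypothesis. Under a weaker integrability condition than theirs, one anytime policy storing a constant number of values has strongly vanishing regret whenever some arm is optimal for all large horizons. The tails may cross infinitely often and no gap is required. No rank-based algorithm, such as QoMax or Max-Median, has this property. We then treat models whose best arm may change forever, and give a necessary and sufficient condition: under the same integrability, regret can vanish at a common rate on a class of models if and only if the class is a countable union of classes with vanishing minimax regret. Two impossibility results mark the limits of these guarantees.

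## 1 INTRODUCTION

A Multi-Armed Bandit model $\nu=(\nu_1,\dots,\nu_K)$ consists of $K$ unknown reward distributions, called arms. In round $t$ the learner chooses an arm $I_t$ and observes $X_{I_t,t}$, where the variables $X_{k,t}\sim\nu_k$ are independent. In the *Extreme Bandit* problem (Cicirello and Smith, 2005) only the largest reward $M_T=\max_{t\le T}X_{I_t,t}$ counts.

A policy $\pi$ specifies a possibly randomized rule $\pi_T$ for each horizon $T$. It is *anytime* if these rules are restrictions of a single one. Its value is $V_T^\pi=\mathbb E[M_T]$, and its extreme regret (Carpentier and Valko, 2014) is
$$
\mathcal R_T^\pi=\mu^*(T)-V_T^\pi,\qquad \mu^*(T)=\max_{k\le K}\mu_k(T),\qquad \mu_k(T)=\mathbb E\Big[\max_{t\le T}X_{k,t}\Big].
$$
The regret vanishes in the *weak* sense if $\limsup_T\mathcal R_T^\pi/\mu^*(T)\le0$, and in the *strong* sense if $\limsup_T\mathcal R_T^\pi\le 0$. We use upper limits because, in a general model, a policy can beat every single arm. With a dominating arm these are the usual definitions (Lemma 1).

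Earlier guarantees for unbounded rewards rest on three kinds of assumptions. (1) Parametric models are used by Cicirello and Smith (2005) and Streeter and Smith (2006). (2) Semi-parametric tails are used by Carpentier and Valko (2014), Achab et al. (2017) and Bhatt et al. (2021). The last authors define the best arm by $\liminf_n\mu_1(n)/\mu_k(n)>1$ for $k\ne1$, but analyze their Max-Median algorithm only for exponential and polynomial tails. (3) Tail dominance is used by Baudry et al. (2022), the work closest to ours. Their Theorem 2 gives strongly vanishing regret for QoMax-ETC, assuming a dominating arm, a growth condition on its maxima and a known horizon. For their anytime algorithm, QoMax-SDA, they prove vanishing regret for exponential and polynomial tails only.

Bounded rewards are studied by Balef et al. (2025) and by Nishihara et al. (2016). The latter show, for another notion of regret, that no policy matches the best arm in all models.

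In this work we ask what can replace dominance. Our approach is to test a claimed regret bound by replaying a policy on short horizons, instead of comparing tails. In Section 2 we show that rank comparisons are insufficient and introduce this test, called Audit. Section 3 uses it in an Explore-Then-Commit (ETC) policy. Section 4 gives an anytime version and our first main result, Theorem 4, which replaces dominance by the existence of an eventually optimal arm. Section 5 contains the second, Theorem 5, which characterizes the classes of models on which regret can vanish at a common rate.

Several ingredients are borrowed. Following the first unrefuted hypothesis in a list goes back to Gold (1967) and, in statistics, to Cover (1973) and Dembo and Peres (1994). Candidate regret bounds are used for cumulative regret by Pacchiano et al. (2020). Decompositions into uniformly learnable classes appear in Benedek and Itai (1994) and Wu and Santhanam (2020). The latter also use a prescribed tail modulus, for entropy estimation. Truncated means (Bubeck et al., 2013) and squared horizons (Auer and Ortner, 2010) are standard.

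## 2 COMPARING POLICIES

Rewards are nonnegative with finite means, and not all zero. Appendix A.1 reduces the real-valued setting of Baudry et al. (2022) to this one. We write $F_k$ for the distribution function of arm $k$ and $G_k=1-F_k$.

**Definition 1** (Dominating arm; Baudry et al., 2022). Arm 1 is *dominating* if there is $C>1$ such that $G_1(x)>CG_k(x)$ for all $k\neq1$ and all large $x$.

**Definition 2** (Eventually optimal arm). Arm $k$ is *eventually optimal* if $\mu_k(n)=\mu^*(n)$ for all large $n$.

Definition 2 only says that the oracle's choice stabilizes. It follows from Definition 1, and also from the condition of Bhatt et al. (2021). Our bounds involve the quantities
$$
\tau(u)=\max_k\mathbb E[(X_{k,1}-u)_+],\qquad \Delta(n)=\max_k\big(\mu_k(n+1)-\mu_k(n)\big).
$$
The learner fixes a positive nonincreasing function $\psi$ tending to $0$, as slowly as she likes. We consider two integrability conditions.

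**Assumption H1.** $\tau(u)=O(\psi(u))$, with an unknown constant.

**Assumption H2.** For some unknown $a>1$, $\mathbb E[X_{k,1}\log^a(e+X_{k,1})]<\infty$ for all $k$.

The next lemma is proved in Appendix A.2.

**Lemma 1** (Properties of maxima).

1. For every policy and $u\ge0$, $\mathbb E[(M_n-u)_+]\le n\tau(u)$.
2. $\Delta$ is nonincreasing, $\Delta(n)\le\mu^*(n)/n$, and $\mu^*(T)-\mu^*(n)\le(T-n)\Delta(n)$ for $n\le T$.
3. H2 implies H1 for $\psi(u)=1/\log(e+u)$, and $\Delta(n)=O((\log n)^{-a})$.
4. If arm 1 is dominating, it is eventually optimal and $\liminf_T\mathcal R_T^\pi\ge0$ for every policy. If Assumption 1 of Baudry et al. (2022) also holds, then H2 holds.

### 2.1 Comparing Ranks

Call a policy *rank-based* if its decisions are unchanged when the same strictly increasing map is applied to all rewards. QoMax-ETC, QoMax-SDA and Max-Median are rank-based for every tuning. The following result, proved in Appendix B.2, shows that no better analysis of these algorithms can reach Definition 2.

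**Proposition 1** (Failure of ranks). There are two models with $K=2$, each satisfying H2 and having arms $k\ne k'$ with $\liminf_n\mu_k(n)/\mu_{k'}(n)>1$, such that no rank-based policy has weakly vanishing regret on both.

### 2.2 Auditing Regret Bounds

A *candidate* is a pair $(\pi,B)$, where $\pi$ is a policy and $B:\mathbb N\to[0,\infty]$ is nonincreasing. It is *valid* for $\nu$ if $\mathcal R_n^\pi\le B(n)$ for all $n\ge1$. Given a list of candidates $(\pi^i,B_i)_{i\ge1}$, we denote by $i^*$ the first valid index.

Each of the finitely many candidates before $i^*$ violates its bound at some fixed horizon. These violations can be detected at a cost that depends on $T$ only through the confidence level.

> **Algorithm 1: Audit$(\ell,b)$**
>
> **Input:** a list of candidates, $\psi$, and integers $\ell,b\ge1$.
>
> 1. Let $u$ be the least positive integer with $\psi(u)\le\ell^{-3}$, and let $m=\ell^2u^2b$. To *score* an $n$-round rule, run it $m$ times from an empty history, on fresh pulls, and average the $m$ values of $\min(M_n,u)$.
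> 2. For each $i\le\ell$ and $n\le\ell$, score $\pi^i_n$ and the $K$ rules that pull one arm $n$ times. Let $\widehat{\mathcal R}_{i,n}$ be the best single-arm score minus the score of $\pi_n^i$.
>
> **Return:** the least $i\le\ell$ with $\widehat{\mathcal R}_{i,n}\le B_i(n)+3/\ell$ for all $n\le\ell$, or $1$ if there is none.

Audit makes exactly $c(\ell)\,b$ pulls, where $c(\ell)=(K+1)\ell^4(\ell+1)u^2/2$.

**Theorem 1** (Correctness of Audit). Assume H1 and that some candidate is valid. There is $\ell_0$, independent of $b$, such that for all $\ell\ge\ell_0$,
$$
\mathbb P\big(\mathrm{Audit}(\ell,b)\neq i^*\big)\le 2(K+1)\ell^2e^{-2b}.
$$

### 2.3 Proof of Theorem 1

Choose $C$ with $\tau(u)\le C\psi(u)$ for all $u\ge1$. For each $i<i^*$, choose $n_i$ with $\varepsilon_i:=\mathcal R^{\pi^i}_{n_i}-B_i(n_i)>0$. Let $\ell_0$ be the maximum of $C$, $i^*$, and the numbers $n_i$ and $7/\varepsilon_i$ for $i<i^*$.

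Take $\ell\ge\ell_0$, and consider a rule of length $n\le\ell$ with value $V$ and score $\widehat V$. Lemma 1(1) gives
$$0\le V-\mathbb E\widehat V\le n\tau(u)\le C\ell^{-2}\le1/\ell .$$
Hoeffding's inequality gives
$$
\mathbb P\big(|\widehat V-\mathbb E\widehat V|>1/\ell\big)\le2\exp\big(-2m/(\ell u)^2\big)=2e^{-2b}.
$$
There are $(K+1)\ell^2$ scores. Outside an event of the stated probability, all of them satisfy $\widehat V-V\in[-2/\ell,1/\ell]$. Then $|\widehat{\mathcal R}_{i,n}-\mathcal R_n^{\pi^i}|\le3/\ell$ for all $i,n\le\ell$, so $i^*$ passes every test. Each $i<i^*$ fails, since
$$\widehat{\mathcal R}_{i,n_i}\ge B_i(n_i)+\varepsilon_i-3/\ell\ge B_i(n_i)+4/\ell.\qquad\square$$

## 3 AUDIT-ETC

Fix a positive nondecreasing function $h$ with $h(T)\to\infty$ and $h(T)\le\sqrt T$. For $T\ge2$, set $b_T=\lceil4\log T\rceil$ and let $\ell_T$ be the largest $\ell$ with $c(\ell)b_T\le h(T)\log T$. The *$T$-audit* is Audit$(\ell_T,b_T)$. If no such $\ell$ exists, it makes no pull and returns $1$.

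The $T$-audit makes a deterministic number $N_T\le h(T)\log T\le T$ of pulls, and $\ell_T\to\infty$. Since $(K+1)\ell_T^2\le c(\ell_T)\le\sqrt T/4$, Theorem 1 gives
$$
\mathbb P(\text{the $T$-audit does not return } i^*)\le T^{-7}\qquad\text{whenever }\ell_T\ge\ell_0. \tag{1}
$$

> **Algorithm 2: Audit-ETC**
>
> Run the $T$-audit and let $i$ be its output. Then run $\pi^i_{T-N_T}$ from an empty history.

**Theorem 2** (Regret of Audit-ETC). Assume H1 and that some candidate is valid. If $\ell_T\ge\ell_0$ and $N_T\le T/2$, then
$$
\mathcal R_T\le B_{i^*}(\lceil T/2\rceil)+h(T)\log T\;\Delta(\lceil T/2\rceil)+\tau(0)T^{-6}.
$$

*Proof.* Let $n=T-N_T\ge\lceil T/2\rceil$. The second phase uses fresh rewards. By (1) and Lemma 1(1), the value of the policy is therefore at least
$$(1-T^{-7})V_n^{\pi^{i^*}}\ge V_n^{\pi^{i^*}}-\tau(0)T^{-6}.$$
By validity and Lemma 1(2), $\mu^*(T)-V_n^{\pi^{i^*}}\le N_T\Delta(n)+B_{i^*}(n)$. Both $\Delta$ and $B_{i^*}$ are nonincreasing. $\square$

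As for QoMax-ETC, the exploration length may exceed $\log T$ by an arbitrarily slowly growing factor. We define the *exploration cost*
$$
\mathcal E_T=h(T)\log T\;\Delta(\lceil T/2\rceil)+T^{-2}.
$$
Lemma 1(2) shows that $\mathcal E_T=o(\mu^*(T))$ in every model. The *default tuning* is $\psi(u)=1/\log(e+u)$ and $h(T)=\log\log(e+T)$. With this tuning, Lemma 1(3) shows that under H2,
$$
\mathcal E_T=O\big((\log T)^{1-a}\log\log T\big)=O(1/\log\log T). \tag{2}
$$

## 4 ANYTIME AUDIT

In this section all the policies $\pi^i$ are anytime.

### 4.1 Algorithm and Implementation

Let $t_j=2^{2^j}$ for $j\ge0$. Epoch $j$ consists of rounds $t_j+1,\dots,t_{j+1}$. Its length is at least $t_j$, so it can accommodate a $t_j$-audit.

> **Algorithm 3: Anytime Audit**
>
> Pull arm 1 twice. Then, in each epoch $j$:
>
> 1. Run the $t_j$-audit on fresh pulls and let $i_j$ be its output.
> 2. Give the remaining rounds of the epoch to the *private run* of $\pi^{i_j}$. This run resumes where it last stopped and sees only its own past actions and rewards.

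**Memory.** Audit can process the pairs $(i,n)$, the arms and the repetitions one at a time. It keeps a running maximum, a running sum, the best single-arm score and a few counters. When each candidate pulls a fixed arm, Algorithm 3 therefore stores $O(1)$ numbers, independently of $K$ and $T$. QoMax-SDA stores $O((\log T)^2)$.

### 4.2 Extreme Regret Analysis

Assume H1 and that some candidate is valid. Let $L_T$ be the number of rounds up to $T$ that are not given to the private run of $\pi^{i^*}$.

**Proposition 2** (Regret decomposition).
$$
\mathcal R_T\le B_{i^*}(\lceil T/2\rceil)+\mathbb E[L_T]\,\Delta(\lceil T/2\rceil)+\tau(0)\,T\,\mathbb P(L_T>T/2).
$$

*Proof.* Give each audit and each private run its own independent reward arrays and random seed. This does not change the law of the process. The variable $L_T$ is a function of the audit outputs, so it is independent of the array and seed of the private run of $\pi^{i^*}$. The value of the policy is thus at least $\mathbb E\big[V^{\pi^{i^*}}_{T-L_T}\big]$, where $V_0=0$.

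On $\{L_T\le T/2\}$, validity and Lemma 1(2) give
$$\mu^*(T)-V^{\pi^{i^*}}_{T-L_T}\le B_{i^*}(\lceil T/2\rceil)+L_T\Delta(\lceil T/2\rceil).$$
On the complement, the left side is at most $\mu^*(T)\le T\tau(0)$. $\square$

This independence avoids the correlation between sampling decisions and the collected maximum that limits the analysis of QoMax-SDA.

**Lemma 2** (Lost rounds). We have $\mathbb E[L_T]\le2h(T)\log T+O(1)$, and $\mathbb P(L_T>T/2)\le128\,T^{-3}$ for large $T$.

*Proof.* By (1), there is $j_0$ such that $\mathbb P(i_j\neq i^*)\le t_j^{-7}\le t_{j+1}^{-3}$ for all $j\ge j_0$. The audits started by round $T$ use at most $h(T)\sum_{j:\,t_j<T}\log t_j\le2h(T)\log T$ rounds. A wrong output in epoch $j$ costs at most $t_{j+1}$ rounds. Hence
$$
\mathbb E[L_T]\le t_{j_0}+2h(T)\log T+\sum_{j\ge j_0}t_{j+1}^{-2}.
$$
Now let $T$ be so large that $t_{j_0}\le T/4$ and $2h(T)\log T\le T/4$. Suppose that $i_j=i^*$ whenever $t_{j+1}>T/4$. Then every lost round is an audit round or has index at most $T/4$, so $L_T\le T/2$. The supposition fails with probability at most $\sum_{j:\,t_{j+1}>T/4}t_{j+1}^{-3}\le2(4/T)^3$. $\square$

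Combining Proposition 2 and Lemma 2 proves the following theorem.

**Theorem 3** (Regret of Anytime Audit). Under H1, if some candidate is valid, then $\mathcal R_T\le B_{i^*}(\lceil T/2\rceil)+O(\mathcal E_T)$.

We now choose the list. Fix any positive nonincreasing sequence $\eta_n\to0$. For integers $s\ge1$ and $k\le K$, candidate number $K(s-1)+k$ always pulls arm $k$ and claims the bound $B(n)=s\eta_n$.

**Theorem 4** (Vanishing regret without dominance). Assume H1 and that some arm $k$ satisfies $\mu^*(n)-\mu_k(n)=O(\eta_n)$, as any eventually optimal arm does. With the list above, Anytime Audit satisfies
$$
(\mathcal R_T)_+=O\big(\eta_{\lceil T/2\rceil}+\mathcal E_T\big),
$$
and its regret **vanishes in the weak sense**. With the default tuning and H2 in place of H1, its regret **vanishes in the strong sense**.

*Proof.* Since $\eta$ is positive, there is an integer $s$ with $\mu^*(n)-\mu_k(n)\le s\eta_n$ for every $n\ge1$. So some candidate is valid, and $B_{i^*}$ is a multiple of $\eta$. Apply Theorem 3, then $\mathcal E_T=o(\mu^*(T))$ for the weak sense, and Lemma 1(3) and (2) for the strong sense. $\square$

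By Lemma 1(4), Theorem 4 covers every model in Theorem 2 of Baudry et al. (2022), without knowledge of the horizon. It also covers both models of Proposition 1.

**Remark** (Explicit rate). Take $\eta_n=n^{-2}$. If an eventually optimal arm has $G_k(x)\sim Cx^{-\lambda}$ with $\lambda>1$, then $\mu^*(n)=O(n^{1/\lambda})$. The bound becomes $O(h(T)\log T\cdot T^{1/\lambda-1})$.

## 5 LEARNABLE CLASSES

We now allow the best arm to change infinitely often. Policies may depend on the horizon, as QoMax-ETC does.

### 5.1 A Necessary and Sufficient Condition

For a class $\mathcal C$ of $K$-armed models, define the uniform and pointwise values
$$
\mathsf U(\mathcal C)=\limsup_{T}\ \inf_{\pi}\ \sup_{\nu\in\mathcal C}\ (\mathcal R_T^\pi(\nu))_+,
\qquad
\mathsf P(\mathcal C)=\inf_{\pi}\ \sup_{\nu\in\mathcal C}\ \limsup_{T}\ (\mathcal R_T^\pi(\nu))_+ .
$$
We say that regret *can vanish at a common rate* on $\mathcal C$ if there are a policy $\pi$ and a sequence $\eta_T\to0$ with $(\mathcal R_T^\pi(\nu))_+=O(\eta_T)$ for each $\nu\in\mathcal C$. The constant may depend on $\nu$.

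**Theorem 5** (Characterization). Let $\mathcal C$ be any class of models satisfying H2.

1. $\mathsf P(\mathcal C)=\inf\big\{\sup_i\mathsf U(\mathcal C_i)\ :\ \mathcal C=\bigcup_{i\ge1}\mathcal C_i\big\}$.
2. Regret can vanish at a common rate on $\mathcal C$ **if and only if** $\mathcal C$ is a countable union of classes $\mathcal C_i$ with $\mathsf U(\mathcal C_i)=0$.

The classes $\mathcal C_i$ need not be nested or statistically distinguishable, and their minimax policies may be unrelated.

*Proof.* (1) If $\rho>\mathsf P(\mathcal C)$, some policy $\pi$ has $\limsup_T\mathcal R_T^\pi<\rho$ throughout $\mathcal C$. The classes $\mathcal C_i=\{\nu\in\mathcal C:\mathcal R_T^\pi(\nu)\le\rho\text{ for all }T\ge i\}$ cover $\mathcal C$ and satisfy $\mathsf U(\mathcal C_i)\le\rho$.

Conversely, take a cover with $\mathsf U(\mathcal C_i)<\rho$ for all $i$. There are $n_i$ and a policy $\pi^i$ with $\mathcal R_n^{\pi^i}\le\rho$ on $\mathcal C_i$ for all $n\ge n_i$. Let $B_i(n)=\infty$ for $n<n_i$, and $B_i(n)=\rho$ otherwise. Every $\nu\in\mathcal C$ has a valid candidate. By Theorem 2 and (2), Audit-ETC with the default tuning has $\limsup_T\mathcal R_T\le\rho$ on $\mathcal C$.

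(2) For necessity, take $\mathcal C_i=\{\nu\in\mathcal C:\mathcal R_T^\pi(\nu)\le i\eta_T\text{ for all }T\ge i\}$.

For sufficiency, let $\pi^i_n$ come within $1/n$ of the minimax value on $\mathcal C_i$ at horizon $n$. Put
$$B_i(n)=\sup_{n'\ge n}\ \sup_{\nu\in\mathcal C_i}\big(\mathcal R_{n'}^{\pi^i}(\nu)\big)_+ .$$
Then $B_i(n)\to0$, and candidate $i$ is valid on $\mathcal C_i$. So Audit-ETC has regret at most $B_{i^*}(\lceil T/2\rceil)+O(1/\log\log T)$ on each $\nu\in\mathcal C$. Choose $T_1<T_2<\cdots$ such that $B_i(\lceil T/2\rceil)+1/\log\log T\le1/j$ for all $i\le j$ and $T\ge T_j$. Setting $\eta_T=1/j$ on $[T_j,T_{j+1})$ gives a common rate. $\square$

Merging covers in part (1) shows that, for classes satisfying H2,
$$
\mathsf P\Big(\bigcup_{j\ge1}\mathcal C^j\Big)=\sup_j\mathsf P(\mathcal C^j). \tag{3}
$$

**Corollary 1.** Let $\Pi$ be a countable family of policies and let $\varepsilon>0$. One policy has $\limsup_T\mathcal R_T\le\varepsilon$ simultaneously on:

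1. every model satisfying H2 on which some member of $\Pi$ has strongly vanishing regret;
2. every model in which each arm has, for large $x$, a continuous hazard rate $-G_k'(x)/G_k(x)$ converging to a limit in $(0,\infty]$.

*Proof.* The first class is a countable union of classes with $\mathsf P=0$. Appendix C shows the same for the second. Apply (3). $\square$

For example, $\Pi$ can be the set of all policies described by a program. The second class assumes no relation between the arms and no bound on their scales.

### 5.2 Limits of the Guarantees

Theorem 4 lets $\psi$ and $\eta$ decay arbitrarily slowly, but they must be fixed in advance. The next result, proved in Appendix B, shows that neither can be replaced by an unspecified $o(1)$.

**Theorem 6** (Impossibility). Let $K=2$.

1. No policy has weakly vanishing regret on all models with finite means in which $\mu_1(n)/\mu_2(n)$ tends to $0$ or to $\infty$.
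2. Suppose a policy has strongly vanishing regret on all models that satisfy H2 and have an eventually optimal arm. Then its regret fails to vanish, even weakly, on some model satisfying H2 and $\mu^*(n)-\mu_1(n)\to0$.

Part (1) shows that finite means and the condition of Bhatt et al. (2021) are not sufficient, although they become sufficient for weakly vanishing regret under H1, whatever $\psi$ is. Part (2) shows that Corollary 1 is false for $\varepsilon=0$, even when $\Pi$ consists of the two constant policies.

**Conclusion.** Strongly vanishing extreme regret does not require tail dominance. An eventually optimal arm suffices under H2, and Theorem 5 identifies all the classes satisfying H2 on which regret can vanish at a common rate. We have not characterized when the infimum defining $\mathsf P(\mathcal C)$ is attained. The horizons from which our bounds apply can also be extremely large, so we make no claim of practical superiority over QoMax.

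## A PROPERTIES OF MAXIMA

### A.1 Real-Valued Rewards

Suppose the rewards are real-valued, the supports are unbounded above, and all $\mu_k(n_0)$ are finite for some $n_0$. Every policy satisfies $\mathbb P(M_n\le x)\le(\max_kF_k(x))^n$. With $\rho=\max_kF_k(0)<1$, this gives, for $n\ge n_0$,
$$
\mathbb E[(M_n)_-]\le\rho^{\,n-n_0}\sum_k\int_{-\infty}^0F_k(x)^{n_0}\,dx .
$$
Replacing rewards by their positive parts thus changes all values and regrets by exponentially small amounts. In particular, an eventually optimal arm has $\mu^*(n)-\mu_k(n)=O(n^{-2})$ after this replacement, so Theorem 4 applies with $\eta_n=n^{-2}$.

### A.2 Proof of Lemma 1

(1) We have $(M_n-u)_+\le\sum_{t\le n}(X_{I_t,t}-u)_+$, and each term has conditional mean at most $\tau(u)$.

(2) The increment $\mu_k(n+1)-\mu_k(n)=\int_0^\infty F_k^nG_k$ is nonincreasing in $n\ge0$, with $\mu_k(0)=0$. The three claims follow. For the last, consider an arm that is optimal at horizon $T$.

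(3) Under H2, $\tau(u)\le\max_k\mathbb E[X_{k,1}\mathbf 1(X_{k,1}>u)]=O(\log^{-a}(e+u))$. Parts (1) and (2) with $u=\sqrt n$ give $\Delta(n)\le n^{-1/2}+\tau(\sqrt n)$.

(4) Choose $x_0\ge0$ with $G_1>G_k$ on $[x_0,\infty)$ for all $k\ne1$. Then $F_1(x_0)<1$, and every policy has $\mathbb P(M_n\le x)\ge F_1(x)^n$ for $x\ge x_0$. Hence $V_n^\pi\le\mu_1(n)+x_0F_1(x_0)^n$, which gives $\liminf_n\mathcal R_n^\pi\ge0$.

Next choose $x_1$ with $F_1(x_1)>F_1(x_0)$. For $k\neq1$,
$$
\mu_1(n)-\mu_k(n)\ge F_1(x_1)^{n-1}\int_{x_1}^\infty(G_1-G_k)-x_0F_1(x_0)^n,
$$
which is positive for large $n$.

Finally, Assumption 1 of Baudry et al. (2022) implies that $\mu_1(T)-\mu_1(T-Km_T)\to0$ for every integer sequence with $m_T=o(T^\gamma)$ for all $\gamma\in(0,1)$. Put $\delta_T=\mu_1(T)-\mu_1(T-1)$. We claim that $\delta_T=O(T^{-\gamma})$ for some $\gamma\in(0,1)$.

Otherwise there are $T_1<T_2<\cdots$ with $\delta_{T_j}\ge T_j^{-1/j}$. Set $m_{T_j}=\lceil T_j^{1/j}\rceil$, and $m_T=1$ elsewhere. By concavity, $\mu_1(T_j)-\mu_1(T_j-Km_{T_j})\ge1$ for large $j$, a contradiction.

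It follows that $\mu_1(n)=O(n^{1-\gamma})$. For $n=\lceil1/G_1(x)\rceil$ we have $\mu_1(n)\ge x/2$, so $G_1(x)=O(x^{-1/(1-\gamma)})$. By dominance, all arms have a finite moment of some order greater than one. This implies H2. $\square$

## B LOWER BOUNDS

Here $K=2$, $\{k,k'\}=\{1,2\}$, and $N_k(T)$ is the number of pulls of arm $k$ up to round $T$. The idea of hiding mass at successively rarer scales comes from Nishihara et al. (2016).

### B.1 A Regret Identity

Let $\underline G=\min(G_1,G_2)$ and $\overline G=\max(G_1,G_2)$.

**Lemma 3.** For every policy and horizon $T$, with $M_0=0$,
$$
\mu_k(T)-V_T^\pi=\int_0^\infty(G_k-G_{k'})(x)\,W(x)\,dx,\qquad
W(x)=\sum_{t=1}^TF_k(x)^{T-t}\,\mathbb P(I_t=k',\,M_{t-1}\le x).
$$
Moreover $0\le W(x)\le T(1-\underline G(x))^{T-1}$. If $\mathbb E N_{k'}(T)\ge\varepsilon T$ and $T\overline G(x)\le\varepsilon/2$, then $W(x)\ge\varepsilon T/4$.

*Proof.* The probabilities $Q_t=\mathbb P(M_t\le x)$ satisfy $Q_0=1$ and
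$$Q_t=F_k(x)Q_{t-1}+(G_k-G_{k'})(x)\,\mathbb P(I_t=k',M_{t-1}\le x).$$
Solving the recursion and integrating $Q_T-F_k(x)^T$ over $x$ gives the identity. The upper bound follows from $F_k\le 1-\underline G$ and $Q_{t-1}\le(1-\underline G(x))^{t-1}$. For the lower bound, use $F_k(x)^{T-t}\ge1-T\overline G(x)\ge1/2$ and $\mathbb P(I_t=k',M_{t-1}\le x)\ge\mathbb P(I_t=k')-\varepsilon/2$. $\square$

A *staircase model* is given by numbers $d_j\in[1,2^{j/2}]$ and $\theta_{k,j}\in[1/2,1]$ for $j\ge1$. Arm $k$ draws an integer level $J\ge0$ with $\mathbb P(J\ge j)=\theta_{k,j}2^{-j}$, which is nonincreasing in $j$. It pays $x_J=d_1+\dots+d_J$, with $x_0=0$.

These models have finite moments of order $3/2$, so they satisfy H2. Also
$$
\mu^*(T)\le\sum_j2^{j/2}\min(1,T2^{-j})\le7\sqrt T. \tag{4}
$$
On $[x_{j-1},x_j)$, the function $W$ equals a constant $W_j$. With $w_j=2^{-j}W_j\ge0$, Lemma 3 reads
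$$
\mu_k(T)-V_T^\pi=\sum_ja_jw_j,\qquad a_j=d_j(\theta_{k,j}-\theta_{k',j}). \tag{5}
$$
The weights have three properties.

- **(W1)** For fixed $j$, $w_j\to0$ as $T\to\infty$, uniformly over policies.
- **(W2)** $\sum_jw_j\le4$.
- **(W3)** If $\mathbb EN_{k'}(T)\ge T/4$ and $2^j\ge8T$, then $w_j\ge T2^{-j}/16$.

Indeed, with $q=2^{-j-1}$,
$$w_j\le2qT(1-q)^{T-1}\le4\int_{q/2}^{q}T(1-y)^{T-1}dy .$$
The first inequality gives (W1), and summing the second over $j$ gives (W2). Property (W3) is Lemma 3 with $\varepsilon=1/4$.

### B.2 Proof of Proposition 1

Set $\theta_{k,j}=1$ if $j\equiv k\pmod 2$, and $\theta_{k,j}=1/2$ otherwise. For $k\in\{1,2\}$, let $\nu^{(k)}$ be the staircase model with $d_j=2^{j/2}$ if $j\equiv k\pmod2$, and $d_j=1$ otherwise.

Apply (5) to arm $k$ in $\nu^{(k)}$. Then $a_j=2^{j/2}/2$ for $j\equiv k$, and $a_j=-1/2$ otherwise. Choose $j\equiv k$ with $8T\le2^j<32T$. If $\mathbb EN_{k'}(T)\ge T/4$, then (W2) and (W3) give
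$$
\mu_k(T)-V_T^\pi\ge T2^{-j/2}/32-2\ge\sqrt T/200-2. \tag{6}
$$
Applied to the policy that always pulls $k'$, and combined with (4), this shows that $\liminf_T\mu_k(T)/\mu_{k'}(T)>1$.

The two models differ by a strictly increasing transformation of the rewards. The actions of a rank-based policy therefore have the same law in both. For each $T$, some arm $k'$ has $\mathbb EN_{k'}(T)\ge T/2$, and (6) then holds in $\nu^{(k)}$. So in one of the two models, (6) holds for infinitely many $T$. By (4), the regret does not vanish weakly there. $\square$

### B.3 Proof of Theorem 6(1)

Suppose $\pi$ is such a policy. Arm 2 will always have $G_2(x)=\min(1,x^{-2})$, so that $\sqrt n/2\le\mu_2(n)\le2\sqrt n$.

We choose numbers $p_r\le p_{r-1}/16$ inductively, starting from $p_0=1$. Let $Y$ be a standard exponential variable. Let $A_1,A_2,\dots$ be disjoint events, independent of $Y$, with $\mathbb P(A_s)=p_s$. In the model $\nu^r$, arm 1 pays
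$$Y+\sum_{1\le s<r}2^{-s}p_s^{-1}\mathbf 1_{A_s}.$$
In the final model $\nu$ the sum runs over all $s\ge1$, and arm 1 has mean $2$.

**(1) The policy neglects arm 1 in $\nu^r$.** In this model $\mu_1(n)=O(\log n)$, so by assumption $(\mathcal R_T^\pi)_+=o(\sqrt T)$. Also $G_1\le G_2/2$ beyond some $x_0\ge1$.

Suppose $\mathbb EN_1(T)\ge\varepsilon T$ for arbitrarily large $T$, and apply Lemma 3 with $k=2$. The integral over $[0,x_0]$ tends to zero, and the integrand is nonnegative beyond $x_0$. Hence, for these $T$,
$$
\mathcal R_T^\pi\ge\frac{\varepsilon T}8\int_{\sqrt{2T/\varepsilon}}^\infty x^{-2}dx-o(1)=\frac{\varepsilon}{8}\sqrt{\varepsilon T/2}-o(1),
$$
a contradiction. Thus $\mathbb EN_1(T)=o(T)$. Choose $T_r\ge r$ such that, in $\nu^r$,
$$
\mathbb EN_1(T_r)\le T_r/r,\qquad \mu_1(T_r)+\mu_2(T_r)\le2^{-r}T_r/r.
$$
Set $p_r=\min\{p_{r-1}/16,\ 1/(rT_r)\}$.

**(2) Arm 1 is far better in $\nu$.** For $n\le1/p_r$,
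$$
\mu_1(n)\ge2^{-r}p_r^{-1}\big(1-(1-p_r)^n\big)\ge2^{-r-1}n. \tag{7}
$$
If also $n>1/p_{r-1}\ge16^{r-1}$, then $\mu_1(n)/\mu_2(n)\ge2^{r-4}$. Hence $\mu_1(n)/\mu_2(n)\to\infty$.

**(3) The policy fails in $\nu$.** Couple the runs in $\nu$ and $\nu^r$ at horizon $T_r$, using the same variables and random seed. They coincide unless an event $A_s$ with $s\ge r$ occurs in some round. This has probability at most $2T_rp_r\le2/r$. Therefore $\mathbb E_\nu N_1(T_r)\le3T_r/r$.

The maximum collected in $\nu$ is at most the sum of three terms: the maxima of the two reward streams of $\nu^r$, and the total contribution of the events $A_s$, $s\ge r$, to the pulls of arm 1. Each such pull contributes $2^{1-r}$ in conditional expectation. Thus
$$
V^\pi_{T_r}\le2^{-r}T_r/r+2^{1-r}\cdot3T_r/r=7\cdot2^{-r}T_r/r .
$$
Since $T_r\le1/p_r$, (7) gives $V_{T_r}^\pi/\mu_1(T_r)\le14/r\to0$. This contradicts the assumption on $\pi$. $\square$

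### B.4 Proof of Theorem 6(2)

We construct a staircase model $\nu$ with $d_j=2^{j/2}$ from integers $0=j_0<j_1<\cdots$, by setting
$$
(\theta_{1,j},\theta_{2,j})=
\begin{cases}
\big(\tfrac12,\ \tfrac12+\tfrac1{2rd_j}\big)&\text{if } j_{r-1}<j<j_r,\\[2pt]
\big(1,\ \tfrac12\big)&\text{if } j=j_r .
\end{cases}
$$
Given $j_1,\dots,j_{r-1}$, let $\nu^r$ be the model obtained by taking $j_r=\infty$.

**(1) Choice of $j_r$.** Apply (5) to arm 2 in $\nu^r$, so that $a_j=1/(2r)$ for all $j>j_{r-1}$. Use (W1) for $j\le j_{r-1}$, and (W3) for the level with $8T\le2^j<16T$. Every policy with $\mathbb EN_1(T)\ge T/4$ then has value at most $\mu_2(T)-1/(512r)+o(1)$.

This applies to the policy that always pulls arm 1, so arm 2 is eventually optimal in $\nu^r$. The given policy therefore has strongly vanishing regret in $\nu^r$, which forces $\mathbb EN_1(T)<T/4$ for all large $T$. Choose such a horizon $T_r$ that is a power of two with $8T_r>2^{j_{r-1}}$, and define $j_r$ by $2^{j_r}=8T_r$.

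**(2) Arm 1 is asymptotically optimal in $\nu$.** Apply (5) to arm 1 in $\nu$. All $a_j$ are at least $-1/2$, and $\liminf_ja_j\ge0$. Taking the policy that always pulls arm 2, (W1) and (W2) give $\liminf_T(\mu_1(T)-\mu_2(T))\ge0$. That is, $\mu^*(T)-\mu_1(T)\to0$.

**(3) The policy fails in $\nu$.** In both $\nu$ and $\nu^r$, generate the level of round $t$ as $\#\{j\ge1:U_t\le\theta_{I_t,j}2^{-j}\}$, using the same uniform variables $U_t$ and the same random seed. The two runs at horizon $T_r$ coincide unless some $U_t\le2^{-j_r}$. This has probability at most $1/8$, so
$$\mathbb E_\nu N_2(T_r)\ge3T_r/4-T_r/8\ge T_r/4 .$$
Since $a_{j_r}=2^{j_r/2}/2$, (W2) and (W3) give
$$
\mathcal R_{T_r}^\pi\ge T_r2^{-j_r/2}/32-2\ge\sqrt{T_r}/100-2 .
$$
By (4), the regret does not vanish weakly. $\square$

## C ARMS WITH CONVERGENT HAZARD RATES

Consider a model in the second class of Corollary 1. Arm $k$ has the law of $q_k(Y)$, where $Y$ is standard exponential and $q_k$ is the generalized inverse of $-\log G_k$. The assumption gives $q_k'(y)\to\sigma_k\in[0,\infty)$. So $q_k$ grows at most linearly, and H2 holds. Put $\sigma=\max_k\sigma_k$. We show that, for every integer $s$, the subclass $\{\sigma\le s\}$ has $\mathsf P=0$.

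**(1) Behavior of the maxima.** The maximum $Z_n$ of $n$ standard exponentials has mean $\sum_{i\le n}1/i$ and variance less than $2$. We claim that, in $L^2$,
$$
q_k(Z_n)=q_k(\log n)+\sigma_k(Z_n-\log n)+o(1).
$$
Given $\varepsilon>0$, choose $y_0$ with $|q_k'-\sigma_k|\le\varepsilon$ on $[y_0,\infty)$, and let $\log n\ge y_0$. On $\{Z_n\ge y_0\}$ the error is at most $\varepsilon|Z_n-\log n|$. On the complement, which has exponentially small probability, it is $O(\log n)$. This proves the claim.

Three facts follow. The standard deviation of $q_k(Z_n)$ is at most $\sqrt2\,\sigma+o(1)$. We have $\mu_k(n)/\log n\to\sigma_k$. Finally, if $n/T\to\delta\in(0,1)$, then $\mu_k(T)-\mu_k(n)\to\sigma_k\log(1/\delta)$.

Write $g_k=\mu^*-\mu_k$. When $n/T\to\delta$, we obtain $g_k(T)\le g_k(n)+(\sigma-\sigma_k)\log(1/\delta)+o(1)$. If $\sigma_k<\sigma$, then $g_k(n)\to\infty$. So in all cases
$$
g_k(T)\le2g_k(n)+o(1). \tag{8}
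$$

**(2) The policy.** Fix $m\ge2$ and let $n=\lfloor T/(Km^2)\rfloor$. Collect $m$ batches of size $n$ from each arm, and let $\widehat\mu_k$ be the average of the batch maxima of arm $k$. Commit to an arm $\hat k$ maximizing $\widehat\mu_k$ for the remaining $T'\sim(1-1/m)T$ rounds. Then
$$\mathbb E\,g_{\hat k}(n)\le\sum_k\mathbb E|\widehat\mu_k-\mu_k(n)|\le K\sigma\sqrt{2/m}+o(1).$$
The regret is at most $\mathbb E[g_{\hat k}(T)+\mu_{\hat k}(T)-\mu_{\hat k}(T')]$. By (8),
$$
\limsup_T\mathcal R_T\le\sigma\Big(2K\sqrt{2/m}+\log\frac m{m-1}\Big).
$$
As $m\to\infty$, the right side tends to zero uniformly on $\{\sigma\le s\}$. $\square$
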